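\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Bit--Shot--Round Tradeoff in Quantum State Tomography:\\
Minimax Rates at Fixed Rank and Large Bit Budgets}
\author{Claude}
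\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown $d$-dimensional state is supplied in $M$ batches of $\ell$ copies. The batches are measured in $R$ adaptive rounds, each batch by an arbitrary collective measurement, and the responses are recorded losslessly in $B$ bits on average. For every fixed rank and fixed $R$, we determine the minimax squared Frobenius error up to constant factors, provided $B$ exceeds a polynomial threshold. For pure states and $B\ge C(d\log 2\ell)^3$, it is
\[
\min\Big\{1,\frac{d}{M\ell}\Big\}+\frac{d\log(1+d/\ell)}{B}\Big(\frac{d\log B}{B}\Big)^{R-1}.
\]
Thus each round gains one power of $B$. For $\ell\ge d$ and large $M$, the optimal unquantized accuracy costs $\Theta(dM^{1/R}\log^{1-1/R}M)$ bits. For rank at least two, $R\ge2$ and $B\ge Cd^5\ell^2$, the second term is instead $1/(\ell B)$, so rounds after the second do not improve the order. Single-copy measurements attain all these rates. The pure-state lower bound combines an entropy--Fisher inequality for collective measurements with a polynomial bound on the information gained in one round.
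\end{abstract}

\section{Introduction}

Quantum state tomography consumes copies of a state and produces a classical record, which must be transmitted or stored. Cai, Huang and You \cite{CHY} proposed to account for both costs. In their model, each of $M$ random Pauli observables is measured $\ell$ times, and the batch average is quantized. For $\ell\le d$, their quantizer HyperQuant keeps the error order of the unquantized Pauli experiment with $O(\log\log(e+\ell))$ bits per batch.

That result concerns one family of measurements, chosen in advance. It leaves open \emph{how small the error can be with $N=M\ell$ copies and $B$ bits, when the measurements and encoders are arbitrary and may depend on earlier responses.} For classical Gaussian mean estimation, interaction does not reduce the order of communication needed to reach the centralized error \cite{BGMNW}. We show that pure quantum states behave differently. For fixed $R$ and large $B$, the part of the error due to the bit budget decays as $B^{-R}$ up to logarithms, and no measurement does better.

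Previous lower bounds for restricted tomography count copies. They treat single-copy measurements with few outcomes \cite{LN,ADLY}, and joint measurements on boundedly many copies with unrestricted outcomes \cite{KLMR,NZ}. Communication constraints with one copy per node are studied in \cite{DSW}, and the entropy of measurement outputs is studied in \cite{MP}. To our knowledge, a matching tradeoff between accuracy, record length and rounds has not been obtained before.

The work closest to our protocol concerns null measurements, whose dominant outcome is aligned with an estimate of the state. Girotti, Godley and Gu\c{t}\u{a} \cite{GGG} showed that slightly displaced null measurements are asymptotically efficient. Lumbreras, Terekhov and Tomamichel \cite{LTT,LT} used a growing number of adaptive steps to learn a pure state of fixed dimension with polylogarithmically many non-null outcomes. We take the idea of nulling from this literature, and use a geometric schedule as in batched bandits \cite{PRCS}. Our main contribution is the converse, which shows that this strategy is optimal down to its logarithmic factors. Table~\ref{tab} summarizes the rates.

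\begin{table}[H]
\centering
\caption{Squared Frobenius error for $\ell=d$, with rank $r$ and rounds $R$ fixed. The first row holds with high probability for $M\gtrsim d\log^7d$ and uses $B=O(M\log\log d)$. The others are minimax rates for $B$ above the thresholds of Theorem~\ref{thm:main}.}\label{tab}
\smallskip
\begin{tabular}{l|cccc}
\toprule
Result & measurements & rank & rounds & squared error\\
\midrule
HyperQuant \cite{CHY} & Pauli & $r\ge1$ & $1$ & $O(d^2\log d/N)$\\
Theorem~\ref{thm:main}(a) & arbitrary & $r\ge1$ & $1$ & $\Theta(d/N+d/B)$\\
Theorem~\ref{thm:main}(a) & arbitrary & $r=1$ & $R\ge1$ & $\Theta(d/N+(d/B)^R\log^{R-1}B)$\\
Theorem~\ref{thm:main}(b) & arbitrary & $r\ge2$ & $R\ge2$ & $\Theta(d/N+1/(dB))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main contributions}
\begin{enumerate}[(i)]
\item For fixed rank and rounds, and budgets above a polynomial threshold, we determine the minimax error jointly in $d$, $M$, $\ell$ and $B$. See Section~\ref{sec:model}.
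\item We attain these rates by repeating one single-copy measurement within each batch and encoding the batches separately. With feedback, the messages have variable length and may be empty. See Section~\ref{sec:upper}.
\item We prove two inequalities for arbitrary collective measurements on pure states. One bounds the average Fisher information by the outcome entropy. The other bounds the information in one round after the state has been localized. Together they give a lower bound for all budgets and all numbers of rounds. See Section~\ref{sec:lower}.
\end{enumerate}

\paragraph{Notation}
The set of $d\times d$ density matrices of rank at most $r$ is $\D_r$. An \emph{effect} is an operator $0\preceq E\preceq I$. The infidelity of unit vectors is $\xi(\phi,\psi)=1-|\ip\phi\psi|^2$, so $\norm{\phi\phi^\dagger-\psi\psi^\dagger}_\F^2=2\xi(\phi,\psi)$. Integrals over pure states use the Haar probability measure, under which the cap $\{\psi:\xi(\phi,\psi)\le x\}$ has mass $x^{d-1}$ for $x\le1$. The symmetric subspace $\Sym^k\subset(\C^d)^{\otimes k}$ has dimension $D_k=\binom{k+d-1}{d-1}$, and $\int(\psi\psi^\dagger)^{\otimes k}d\psi=I/D_k$ on it. Logarithms and entropies are natural. We put
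\[
\Lambda=\log(1+d/\ell).
\]
Then $1\le\ell\Lambda\le d$, and $\ell\Lambda\ge d\log2$ if $\ell\ge d$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $r$ and $R$.

\section{Observation Model and Minimax Rates}\label{sec:model}

\subsection{Problem setup}
Let $d\ge\max\{2,r\}$. There are $M$ batches, each in the state $\rho^{\otimes\ell}$ for an unknown $\rho\in\D_r$, and $N=M\ell$.

\begin{definition}
An \emph{$R$-round protocol} has a shared random seed. In round $t$, the decoder uses the seed and all earlier responses to select unused batches and, for each, a finite-outcome POVM on $(\C^d)^{\otimes\ell}$. The outcome is the \emph{response} of the batch, and $\tau_t$ lists the responses of the round. The estimate $\widehat\rho$ is a function of the seed and the \emph{record} $\tau=(\tau_1,\dots,\tau_R)$.

The protocol has \emph{budget} $B\ge1$ if the record has a binary prefix code, possibly depending on the seed, whose expected length is at most $B$ for every $\rho\in\D_r$.
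\end{definition}

A measurement followed by a randomized quantizer is a POVM, so the model includes that of \cite{CHY}, with $B=Mb$ for $b$-bit responses. As there, the settings are not charged; they are determined by the seed and the record. We study
\[
\Risk=\inf\ \sup_{\rho\in\D_r}\E\norm{\widehat\rho-\rho}_\F^2,
\]
where the infimum is over $R$-round protocols with budget $B$.

\subsection{The bit--shot--round tradeoff}

\begin{theorem}\label{thm:main}
Fix $r,R\ge1$. There is a constant $C_0=C_0(r,R)\ge4$ such that the following hold for all $d\ge\max\{2,r\}$ and $M,\ell\ge1$.
\begin{enumerate}[(a)]
\item If $r=1$ or $R=1$, and $B\ge C_0(d\log2\ell)^3$, then
\[
\Risk\asymp\min\Big\{1,\frac dN\Big\}+\frac{d\Lambda}{B}\Big(\frac{d\log B}{B}\Big)^{R-1}.
\]
\item If $r\ge2$, $R\ge2$ and $B\ge C_0d^5\ell^2$, then
\[
\Risk\asymp\min\Big\{1,\frac dN\Big\}+\frac1{\ell B}.
\]
\end{enumerate}
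\end{theorem}

The first term is the optimal error with no bit constraint. Comparing the two terms gives the budget at which the constraint stops mattering.

\begin{corollary}\label{cor:match}
Fix $R$. Let $r=1$, $\ell\ge d$ and $M\ge(C_0d\log2\ell)^{4R}$, and put
\[
B_\star=d\,M^{1/R}(\log M)^{1-1/R}.
\]
Then $\Risk\asymp(d/N)\max\{1,(B_\star/B)^R\}$ for every $B\ge M^{3/(4R)}$.
\end{corollary}

Both statements are proved in Section~\ref{pf:main}.

\begin{remark}
\textit{(i) Bit--shot matching.} Since $\Risk$ is nonincreasing in $B$, Corollary~\ref{cor:match} identifies $B_\star$, up to constants, as the least budget that retains the error $d/N$. One round needs order $d$ bits per batch. Two rounds need order $d\sqrt{M\log M}$ bits in total.

\textit{(ii) The role of purity.} At rank two the state has an unknown eigenvalue, which behaves as a classical parameter and forces the term $1/(\ell B)$. For $\ell\ge d$, in the range of part (b), the second round divides the bit-limited error by order $d^2$, and further rounds gain only constants.
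\end{remark}

\section{Least-Squares Recovery from Nulled Measurements}\label{sec:upper}

Every round uses the same frame, which is supplied by a theorem of Kueng, Rauhut and Terstiege \cite{KRT}.

\begin{lemma}\label{lem:frame}
There are $m\lesssim d$ rank-one effects $F_1,\dots,F_m$ with $\sum_jF_j\preceq I$ such that $\A(X)=(\Tr F_jX)_{j\le m}$ satisfies
\[
\norm{X-X'}_\F^2\lesssim d\,\norm{\A(X-X')}_2^2
\]
for all $X,X'\succeq0$ of rank at most $r$.
\end{lemma}

We call the outcomes $1,\dots,m$ \emph{clicks}; the remaining effect is the null outcome. Suppose $\widehat X$ minimizes $\norm{\A(\cdot)-\widehat p}_2$ over a class of positive semidefinite matrices of rank at most $r$ that contains $X$. The triangle inequality and Lemma~\ref{lem:frame} give
\begin{equation}\label{eq:ls}
\norm{\widehat X-X}_\F^2\lesssim d\,\norm{\widehat p-\A(X)}_2^2.
\end{equation}

The first round transmits click histograms when $\ell\le d$. For larger batches it transmits a periodic function of each count, and the decoder resolves the ambiguity using a coarse estimate. This device is familiar from scalar quantization and one-bit mean estimation \cite{Bou,Miao}.

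\begin{lemma}\label{lem:first}
Let $X\succeq0$ be unknown, with rank at most $r$ and trace at most one, and suppose a click effect $F$ occurs with probability $\Tr FX$ on each copy. For every $n\ge1$, there is a one-round scheme on $n$ batches, with fixed-length messages of total length
\[
\lesssim n\ell\Lambda+d^2\log(2n)\log(2\ell),
\]
whose output $\widehat X\succeq0$ has rank at most $r$ and satisfies $\E\norm{\widehat X-X}_\F^2\lesssim d/(n\ell)$.
\end{lemma}

Later rounds attenuate the component of the state that is already known. Clicks then become rare, but the error is still governed by the number of copies.

\begin{lemma}\label{lem:null}
Let $\rho=\psi\psi^\dagger$, let $\phi$ be a unit vector, and let $A=I-(1-\sqrt\delta)\phi\phi^\dagger$ with $0<\delta\le1$. Measure $n\ell$ copies with click effects $AF_jA$, let $\widehat p$ be the empirical click frequencies, and let
\begin{equation}\label{eq:update}
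\widehat\psi\in\argmin_{\norm v=1}\norm{\A(Avv^\dagger A)-\widehat p}_2.
\end{equation}
Then each copy clicks with probability at most $\delta+\xi(\phi,\psi)$, and
\[
\E\,\xi(\widehat\psi,\psi)\lesssim\Big(1+\frac{\xi(\phi,\psi)}\delta\Big)\frac d{n\ell}.
\]
\end{lemma}

Algorithm~\ref{alg} iterates this step. Its parameters are chosen in Section~\ref{pf:main}. We make no claim about running time.

\begin{algorithm}[H]
\caption{Pure-state tomography by repeated nulling}\label{alg}
\begin{algorithmic}[1]
\REQUIRE batch counts $n_1,\dots,n_R$; attenuation levels $\delta_1,\dots,\delta_{R-1}$.
\STATE Run Lemma~\ref{lem:first} on $n_1$ batches, and let $\widehat\psi_1$ be a pure state nearest to its output.
\FOR{$t=2,\dots,R$}
\STATE Measure $n_t$ fresh batches as in Lemma~\ref{lem:null}, with $\phi=\widehat\psi_{t-1}$ and $\delta=\delta_{t-1}$.
\STATE For each click, transmit its batch index and its outcome.
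\STATE Compute $\widehat\psi_t$ by \eqref{eq:update}.
\ENDFOR
\ENSURE $\widehat\rho=\widehat\psi_R\widehat\psi_R^\dagger$.
\end{algorithmic}
\end{algorithm}

\section{Lower Bounds for Arbitrary Measurements}\label{sec:lower}

A standard classical argument bounds the Fisher information of a message by its length, at every parameter value \cite{BHO}. Null measurements rule out such a pointwise bound here, since they keep their Fisher information while their entropy tends to zero. We use one substitute for the first round and another for the later rounds.

\subsection{An entropy--Fisher inequality}
Let $T_1,\dots,T_{d^2}$ be a Frobenius-orthonormal basis of the Hermitian $d\times d$ matrices. For a Lipschitz function on pure states, define
\[
\partial_af(\psi)=\frac d{dt}f(e^{itT_a}\psi)\Big|_{t=0},\qquad
\mathcal E(f)=\sum_a\int|\partial_af|^2d\psi.
\]

\begin{theorem}\label{thm:fisher}
For every effect $E$ on $(\C^d)^{\otimes\ell}$, the function $p(\psi)=\ip{\psi^{\otimes\ell}}{E\psi^{\otimes\ell}}$ satisfies
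\[
\mathcal E(\sqrt p)\le\frac{8d}\Lambda\int p\log\frac1p\,d\psi.
\]
\end{theorem}

Summed over a POVM, this bounds the Haar average of the Fisher trace by that of the outcome entropy. The proof follows the entropy of $E$ along the cloning channels, which Lieb and Solovej \cite{LS} used to study the Wehrl entropy, and bounds the entropy produced at each step.

\subsection{The information in one localized round}
Later measurements depend on the state through the record, so Haar averages no longer apply. We bound a sum of maximized likelihoods, known as a Shtarkov sum. It involves no prior, and bounds on it multiply across rounds.

\begin{theorem}\label{thm:cap}
Let $0<\nu\le1/144$ and $\mathcal C=\{\psi:\xi(\phi,\psi)\le\nu/\ell\}$. Measure any finite number of batches $\psi^{\otimes\ell}$ with fixed POVMs, and let $\Pr_\psi(y)$ be the probability of the response vector $y$. If $h\ge1$ is an integer and $\mathcal T$ is a set of at most $e^h$ response vectors, then
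\[
\sum_{y\in\mathcal T}\ \sup_{\psi\in\mathcal C}{\Pr}_\psi(y)\le21D_k,
\qquad k=\Big\lfloor\frac{22h}{\log(1/\nu)}\Big\rfloor.
\]
\end{theorem}

The trivial bound is $e^h$, whereas $D_k$ is polynomial in $h$. In this respect the theorem resembles Warren's bound on sign patterns \cite{War}.

\subsection{Converse bounds}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $r,R,M,\ell,B\ge1$ and $d\ge\max\{2,r\}$,
\begin{equation}\label{eq:lower}
\Risk\ge c^R\min\Big\{\frac{d\Lambda}B,\frac1\ell\Big\}\,
\min\Big\{1,\frac{d\log(2+B/d^2)}B\Big\}^{R-1}.
\end{equation}
Moreover, $\Risk\ge c\min\{1,d/N\}$, and $\Risk\ge c/(\ell B)$ if $r\ge2$.
\end{theorem}

Of the last two bounds, the first is known \cite{Hay}, and the second follows the classical method of \cite{BHO}.

\section{Proofs of Main Results}

We prove the results of Sections~\ref{sec:upper} and~\ref{sec:lower} in turn, and then deduce Theorem~\ref{thm:main}.

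\subsection{Proof of Lemma~\ref{lem:frame}}
Theorem~2 of \cite{KRT} states the following, with absolute constants. Let $a_1,\dots,a_m\in\C^d$ be independent standard Gaussian vectors, with $m\ge C_1rd$. With probability at least $1-e^{-C_2m}$, for every $X\succeq0$ of rank at most $r$ and every $b$ within Euclidean distance $\eta$ of $(a_j^\dagger Xa_j)_j$, each matrix of least nuclear norm fitting $b$ to within $\eta$ lies within Frobenius distance $C_3\eta/\sqrt m$ of $X$.

Apply this to both $X$ and $X'$, with $b=(a_j^\dagger Xa_j)_j$ and $\eta=\norm{(a_j^\dagger(X-X')a_j)_j}_2$. It gives $\norm{X-X'}_\F\le2C_3\eta/\sqrt m$. When $m$ is a large constant multiple of $rd$, this event and the standard bound $\norm{\sum_ja_ja_j^\dagger}_\op\le Cm$ hold together with positive probability. Take $F_j=a_ja_j^\dagger/(Cm)$. \qed

\subsection{Proof of Lemma~\ref{lem:first}}
Draw a Haar unitary $U$ from the seed and use the click effects $UF_jU^\dagger$. Put $p=\A(U^\dagger XU)$. By \eqref{eq:ls}, it suffices to construct $\widehat p$ with $\E\norm{\widehat p-p}_2^2\lesssim1/(n\ell)$. The empirical frequencies have this property. If $\ell\le d$, each batch can therefore send its histogram, using $\lceil\log_2\binom{\ell+m}\ell\rceil\lesssim\ell\Lambda$ bits.

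Let $\ell>d$ and $n_0=\lceil8d\log2n\rceil$. The first $\min\{n,n_0\}$ batches send their histograms, at a cost $\lesssim d^2\log(2n)\log(2\ell)$. Let $\widetilde p$ be the resulting frequencies. If $n\le n_0$, we are done.

Otherwise choose $z\in\C$ with $|z|=1$ and $|z-1|=\omega:=\sqrt{d/(4\ell)}$. For each of its counts $Y_j$, every batch sends two random signs with conditional means $\operatorname{Re}z^{Y_j}$ and $\operatorname{Im}z^{Y_j}$. This costs $2m\lesssim\ell\Lambda$ bits per batch. Averaging over the batches gives $\widehat f_j\in\C$ with
\[
\E\big[|\widehat f_j-f(p_j)|^2\,\big|\,U\big]\le2/n,\qquad f(x)=(1+(z-1)x)^\ell.
\]
Let $s=1/(8\ell\omega)$, so that $s^2=1/(16d\ell)$. Let $\widehat p_j$ minimize $|f(x)-\widehat f_j|$ over $x\in[0,1]$ with $|x-\widetilde p_j|\le s$.

For $x\in[0,1]$ we have $|1+(z-1)x|^2=1-\omega^2x(1-x)\in[15/16,1]$, and hence $|f(x)|^2\ge e^{-dx/2}$. If $|x'-x|\le2s$, then $f(x')/f(x)=(1+v)^\ell$ with $\omega|x'-x|\le|v|\le1/(2\ell)$. In this range $|(1+v)^\ell-1|\ge\ell|v|/2$, so
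\[
|f(x')-f(x)|^2\ge\frac{d\ell}{16}e^{-dx/2}|x'-x|^2.
\]
Put $Z_j=|\widetilde p_j-p_j|$. If $Z_j\le s$, then $p_j$ is feasible, and $|f(\widehat p_j)-f(p_j)|\le2|\widehat f_j-f(p_j)|$. If $Z_j>s$, then $|\widehat p_j-p_j|\le2Z_j$. Thus
\[
|\widehat p_j-p_j|^2\le\frac{64}{d\ell}e^{dp_j/2}|\widehat f_j-f(p_j)|^2+4Z_j^2\mathbf 1_{Z_j>s}.
\]
Hoeffding's inequality gives $\Pr(Z_j>t)\le2(2n)^{-t^2/s^2}$, so $\E Z_j^2\mathbf 1_{Z_j>s}\le3s^2/n$. Since $F_j$ is a rank-one effect, $p_j\le\ip u{Xu}$ for a Haar unit vector $u$. By convexity, $\E p_j^k\le1/D_k\le k!/d^k$, and so $\E e^{dp_j/2}\le2$. Therefore $\E|\widehat p_j-p_j|^2\le257/(dn\ell)$. Summing over $j\le m$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:null}}
Put $x=A\psi$ and $y=A\widehat\psi$. Since $\sum_jAF_jA\preceq A^2\preceq I$, the measurement is valid, and its click probability is at most $\norm x^2\le\delta+\xi(\phi,\psi)$. Hence $\E\norm{\widehat p-\A(xx^\dagger)}_2^2\le\norm x^2/(n\ell)$. If $y_\perp$ is the component of $y$ orthogonal to $x$, then
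\[
\norm{yy^\dagger-xx^\dagger}_\F^2=\norm x^4+\norm y^4-2|\ip xy|^2\ge2\norm x^2\norm{y_\perp}^2.
\]
Now \eqref{eq:ls} gives $\E\norm{y_\perp}^2\lesssim d/(n\ell)$, because the factor $\norm x^2$ cancels.

Let $Q=I-\psi\psi^\dagger$. Since $QA^{-1}x=0$, we have $\xi(\widehat\psi,\psi)=\norm{QA^{-1}y_\perp}^2$. Finally, $A^{-2}\preceq I+\delta^{-1}\phi\phi^\dagger$ gives $\norm{QA^{-1}}_\op^2\le1+\xi(\phi,\psi)/\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:fisher}}
Let $E_\ell$ be the compression of $E$ to $\Sym^\ell$. For $k\ge\ell$, let $P$ project $\Sym^k\otimes\C^d$ onto $\Sym^{k+1}$, and define $E_{k+1}=P(E_k\otimes I)P$ on $\Sym^{k+1}$. Each $E_k$ is an effect, and $\ip{\psi^{\otimes k}}{E_k\psi^{\otimes k}}=p(\psi)$. Put $\eta(x)=-x\log x$ and $s_k=\Tr\eta(E_k)/D_k$. By Jensen's inequality,
\begin{equation}\label{eq:range}
0\le s_k=\int\ip{\psi^{\otimes k}}{\eta(E_k)\psi^{\otimes k}}\,d\psi\le\int\eta(p)\,d\psi.
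\end{equation}

Fix $k$, and let $S=E_k^{1/2}$ and $X=E_k\otimes I$. Let $J_a$ be the sum of $T_a$ over the $k$ tensor factors. Since $\sum_aT_a\otimes T_a$ is the swap operator,
\begin{equation}\label{eq:P}
P=\frac1{k+1}\Big(I+\sum_aJ_a\otimes T_a\Big).
\end{equation}
The partial trace of $P$ over $\C^d$ is $\frac{k+d}{k+1}I=\frac{D_{k+1}}{D_k}I$. Hence $\Tr P\eta(X)=D_{k+1}s_k$.

Let $w_j$ be an orthonormal eigenbasis of $E_{k+1}$, with eigenvalues $\mu_j=\ip{w_j}{Xw_j}$. Integrate the scalar inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ against the spectral measure of $X$ in $w_j$. This gives
\[
\eta(\mu_j)-\ip{w_j}{\eta(X)w_j}\ge\norm{(X^{1/2}-\mu_j^{1/2})w_j}^2\ge\norm{(I-P)X^{1/2}w_j}^2.
\]
If $\mu_j=0$, all three terms vanish. Sum over $j$, and use \eqref{eq:P} and the orthonormality of the $T_a$:
\begin{equation}\label{eq:production}
\begin{split}
D_{k+1}(s_{k+1}-s_k)&\ge\norm{(I-P)(S\otimes I)P}_\F^2\\
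&=\frac12\norm{[P,S\otimes I]}_\F^2
=\frac1{2(k+1)^2}\sum_a\norm{[J_a,S]}_\F^2.
\end{split}
\end{equation}

On the other hand, $\partial_ap=i\ip{\psi^{\otimes k}}{(S[S,J_a]+[S,J_a]S)\psi^{\otimes k}}$, and $[S,J_a]$ is anti-Hermitian. Therefore $|\partial_ap|\le2\sqrt p\,\norm{[S,J_a]\psi^{\otimes k}}$. The function $\sqrt p=\norm{S\psi^{\otimes k}}$ is Lipschitz, and it is positive almost everywhere unless it vanishes identically. Integration gives
\[
\mathcal E(\sqrt p)\le\frac1{D_k}\sum_a\norm{[J_a,S]}_\F^2.
\]
Together with \eqref{eq:production}, this yields $s_{k+1}-s_k\ge\mathcal E(\sqrt p)/(2(k+1)(k+d))$. The theorem follows by summing over $k\ge\ell$ and using \eqref{eq:range}, because
\[
\sum_{k\ge\ell}\frac1{(k+1)(k+d)}=\frac1{d-1}\sum_{j=1}^{d-1}\frac1{\ell+j}
\ge\frac1d\log\Big(1+\frac{d-1}{\ell+1}\Big)\ge\frac\Lambda{4d}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:cap}}
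We approximate all the likelihoods by squared norms of polynomials of degree $k$, multiplied by one common weight.

\paragraph{Step 1: Removing the predictable responses.}
For $\psi\in\mathcal C$, the trace distance between $\psi^{\otimes\ell}$ and $\phi^{\otimes\ell}$ is at most $\sqrt\nu\le1/12$. Write $p_i(y_i\mid\psi)$ for the response probabilities of batch $i$. Call a response \emph{quiet} if its probability at $\phi$ is at least $2/3$, and \emph{loud} otherwise. A loud response has probability at most $3/4$ throughout $\mathcal C$.

If batch $i$ has a quiet response, let $1-q_i(\psi)$ be its probability. Otherwise put $q_i=0$. In both cases $q_i$ is the expectation of an effect, and $q_i\le1/2$ on $\mathcal C$. With $w=\prod_i(1-q_i)$ and $\mathcal L=\{i:y_i\text{ is loud}\}$,
\[
{\Pr}_\psi(y)=w(\psi)\prod_{i\in\mathcal L}\frac{p_i(y_i\mid\psi)}{1-q_i(\psi)}.
\]
If $|\mathcal L|>4h$, this probability is at most $(3/4)^{4h}\le e^{-h}$. Such vectors contribute at most $1$ in total, and we remove them from $\mathcal T$.

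For each remaining $y$, expand the denominators in geometric series and truncate:
\[
G_y(\psi)=\prod_{i\in\mathcal L}p_i(y_i\mid\psi)
\sum_{\substack{\alpha\in\mathbb N_0^{\mathcal L}\\|\alpha|\le8h}}\ \prod_{i\in\mathcal L}q_i(\psi)^{\alpha_i}.
\]
After normalization, the full series is the law of independent geometric variables with means $q_i/(1-q_i)\le1$. Their sum has mean at most $4h$, so Markov's inequality gives
\begin{equation}\label{eq:G}
\tfrac12{\Pr}_\psi(y)\le w(\psi)G_y(\psi)\le{\Pr}_\psi(y).
\end{equation}
Put $n=12h$. The function $G_y$ is a sum of at most $2^n$ terms. Each is the expectation in $\psi^{\otimes n\ell}$ of a tensor product of effects, padded with identities. Hence $G_y(\psi)=\norm{V_y\psi^{\otimes n\ell}}^2$ for an operator with $\norm{V_y}_\op^2\le2^n$.

\paragraph{Step 2: Reducing the degree.}
Choose the phase of $\psi$ so that $\psi=a(\phi+z)$ with $a>0$ and $z\perp\phi$. Expand $(\phi+z)^{\otimes n\ell}=\sum_jv_j(z)$, where $v_j$ is a homogeneous holomorphic polynomial of degree $j$. These vectors are mutually orthogonal, and $a^{2n\ell}\norm{v_j}^2=\Pr(Y=j)$ for $Y\sim\mathrm{Bin}(n\ell,\xi(\phi,\psi))$. On $\mathcal C$,
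\[
\Pr(Y>k)\le\nu^{k+1}\E\nu^{-Y}\le\nu^{k+1}e^n.
\]
Dropping the terms with $j>k$ therefore changes $V_y\psi^{\otimes n\ell}$ by a vector of squared norm at most $(2e)^{12h}e^{-22h}\le e^{-h}$. Define
\[
g_y(\psi)=\sqrt{w(\psi)}\,a^{n\ell}\,V_y\sum_{j\le k}v_j(z).
\]
By \eqref{eq:G} and $w\le1$,
\begin{equation}\label{eq:g}
{\Pr}_\psi(y)\le4\norm{g_y(\psi)}^2+4e^{-h},\qquad
\norm{g_y(\psi)}^2\le2{\Pr}_\psi(y)+2e^{-h}.
\end{equation}
In particular, $\sum_{y\in\mathcal T}\norm{g_y}^2\le4$ on $\mathcal C$.

\paragraph{Step 3: Counting dimensions.}
The weight $\sqrt w\,a^{n\ell}$ does not depend on $y$, and $z$ has $d-1$ complex coordinates. Thus all coordinates of all $g_y$ lie in one space $\mathcal V$ of continuous functions on the compact set $\mathcal C$, with $\dim\mathcal V\le D_k$.

By the Kiefer--Wolfowitz theorem \cite{KW}, some probability measure $\mu$ on $\mathcal C$ satisfies
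\[
\sup_{\mathcal C}|g|^2\le\dim\mathcal V\int|g|^2d\mu\qquad\text{for all }g\in\mathcal V.
\]
We recall the argument, which also covers complex functions. Arrange a basis of $\mathcal V$ in a column $b(\psi)$, and choose $\mu$ to maximize the determinant of $\Sigma=\int bb^\dagger d\mu$. Differentiating towards the point mass at $\psi$ gives $b(\psi)^\dagger\Sigma^{-1}b(\psi)\le\dim\mathcal V$. The claim then follows from Cauchy--Schwarz.

Applying this to each coordinate gives $\sum_y\sup_{\mathcal C}\norm{g_y}^2\le4D_k$. By \eqref{eq:g}, and including the vectors removed in Step~1, the required sum is at most $16D_k+4+1\le21D_k$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We use the standard harmonic decomposition of $L^2$ on pure states. Its irreducible component $\mathcal H_j$, for $j\ge0$, is generated under the unitary group by $\ip{e_1}\psi^j\ip\psi{e_2}^j$. If $f_j$ is the component of $f$ in $\mathcal H_j$, then
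\begin{equation}\label{eq:spectrum}
\mathcal E(f)=\sum_j2j(j+d-1)\norm{f_j}_{L^2}^2.
\end{equation}
Let $\mathcal P_K$ project onto the components with $j(j+d-1)\le dK$. Define the Berezin transform
\[
(\mathcal B_Ku)(\phi)=D_K\int|\ip\phi\psi|^{2K}u(\psi)\,d\psi.
\]

\begin{lemma}\label{lem:unc}
For every integer $K\ge4d$, bounded $u\ge0$ and $f\in L^2$,
\[
\int u\,|\mathcal P_Kf|^2\le e^{2d}\norm{\mathcal B_Ku}_\infty\norm f_{L^2}^2.
\]
\end{lemma}

\begin{proof}
By Schur's lemma, $\mathcal B_K$ acts on $\mathcal H_j$ as a scalar $\beta_j$. Its value on the generator at $\phi$ is
\[
\frac{D_K}{D_{K+j}}\ip{\phi^{\otimes K}\otimes e_1^{\otimes j}}{P_{\rm sym}(\phi^{\otimes K}\otimes e_2^{\otimes j})},
\]
where $P_{\rm sym}$ averages over permutations. Only permutations that pair no $e_1$ with an $e_2$ contribute. For $j\le K$ their proportion is $K!^2/((K-j)!(K+j)!)$, and for $j>K$ there are none. Hence $\beta_j=\prod_{i=0}^{j-1}\frac{K-i}{K+d+i}\ge0$.

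If $j(j+d-1)\le dK$, then $j\le K/2$, and
\[
\log\frac1{\beta_j}\le\frac2K\sum_{i=0}^{j-1}(d+2i)=\frac{2j(j+d-1)}K\le2d.
\]
Thus $\mathcal P_K\preceq e^{2d}\mathcal B_K$, so $\norm{\sqrt u\,\mathcal P_K}_\op^2\le e^{2d}\norm{\sqrt u\,\mathcal B_K\sqrt u}_\op$. The last norm is at most $\norm{\mathcal B_Ku}_\infty$. Indeed, the kernel is symmetric and nonnegative, and for any $g$,
\[
2\sqrt{u(\phi)u(\psi)}\,|g(\phi)g(\psi)|\le u(\psi)|g(\phi)|^2+u(\phi)|g(\psi)|^2.\qedhere
\]
\end{proof}

\paragraph{Step 1: Fixing the seed.}
Consider a protocol with risk at most $\varepsilon$, and let $\psi$ be Haar distributed. Replacing the estimate by a nearest pure state $\widehat\psi$ gives $\E\xi(\widehat\psi,\psi)\le2\varepsilon$. By Markov's inequality, we can fix a seed for which the mean infidelity is at most $6\varepsilon$ and the mean code length is at most $3B$.

Let $\mathcal T$ be the set of records with code length at most $12B$. Kraft's inequality gives $|\mathcal T|\le e^h$ for $h=\lceil9B\rceil$. Call a run \emph{successful} if $\tau\in\mathcal T$ and $\xi(\widehat\psi,\psi)\le24\varepsilon$. This has probability at least $1/2$.

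\paragraph{Step 2: The first round.}
Let $f_{\tau_1}(\psi)=\sqrt{\Pr_\psi(\tau_1)}$. The first-round responses are independent given $\psi$, so their Fisher informations add, as do their entropies. With $\mathsf H$ denoting Shannon entropy, Theorem~\ref{thm:fisher} gives
\[
\sum_{\tau_1}\mathcal E(f_{\tau_1})\le\frac{8d}\Lambda\mathsf H(\tau_1\mid\psi)\le\frac{8d}\Lambda\mathsf H(\tau)\le\frac{17dB}\Lambda,
\]
since $\mathsf H(\tau)\le3B\log2$. Let $K$ be the least even integer at least $\max\{68B/\Lambda,\,1152\,d\ell\}$. By \eqref{eq:spectrum},
\[
\sum_{\tau_1}\norm{f_{\tau_1}-\mathcal P_Kf_{\tau_1}}_{L^2}^2\le\frac{17B}{2\Lambda K}\le\frac18.
\]

Let $u_{\tau_1}(\psi)\in[0,1]$ be the probability of success when the protocol is continued from $\tau_1$ on the state $\psi$. Since $\sum_{\tau_1}\norm{f_{\tau_1}}_{L^2}^2=1$, Lemma~\ref{lem:unc} yields
\[
\frac12\le\sum_{\tau_1}\int u_{\tau_1}f_{\tau_1}^2
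\le2e^{2d}\max_{\tau_1}\norm{\mathcal B_Ku_{\tau_1}}_\infty+\frac14.
\]
Fix $\tau_1$ and $\phi$ with $(\mathcal B_Ku_{\tau_1})(\phi)\ge e^{-2d}/8$. Put $\nu=8d\ell/K\le1/144$ and $\mathcal C=\{\psi:\xi(\phi,\psi)\le\nu/\ell\}$. Outside $\mathcal C$ we have $|\ip\phi\psi|^K\le e^{-4d}$. That region therefore contributes to the Berezin transform at most
\[
e^{-4d}D_K/D_{K/2}\le2^{d-1}e^{-4d}\le e^{-2d}/16.
\]
Consequently,
\begin{equation}\label{eq:local}
D_K\int_{\mathcal C}u_{\tau_1}\ge e^{-2d}/16.
\end{equation}

\paragraph{Step 3: The later rounds.}
Each prefix of a record fixes the measurements of the next round, and has at most $e^h$ continuations in $\mathcal T$. Apply Theorem~\ref{thm:cap} to rounds $R,R-1,\dots,2$:
\[
\sum_{\tau\in\mathcal T\text{ extending }\tau_1}\ \sup_{\psi\in\mathcal C}\ \prod_{t=2}^R{\Pr}_\psi(\tau_t\mid\tau_1,\dots,\tau_{t-1})\le(21D_k)^{R-1}.
\]
Each complete record is successful on a set of states of mass at most $(24\varepsilon)^{d-1}$. Combining this with \eqref{eq:local},
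\[
e^{-2d}/16\le D_K(21D_k)^{R-1}(24\varepsilon)^{d-1}.
\]
Take $(d-1)$-th roots and use $D_j^{1/(d-1)}\le e(1+2j/d)$. For an absolute $c_1>0$, this gives
\[
\varepsilon\ge c_1^R\,\frac dK\,\Big(1+\frac kd\Big)^{-(R-1)}.
\]
Here $d/K$ is within an absolute factor of $\min\{d\Lambda/B,1/\ell\}$. Since $\ell\Lambda\le d$, we also have $1/\nu\ge\max\{144,8B/d^2\}\ge2+B/d^2$, and hence $k\le220B/\log(2+B/d^2)$. This proves \eqref{eq:lower}.

\paragraph{The remaining bounds.}
Every measurement on $N$ copies of a Haar-distributed pure state has mean infidelity at least $(d-1)/(N+d)$ \cite{Hay}. Hence $\Risk\ge\frac18\min\{1,d/N\}$.

For $r\ge2$, take $\rho_\theta=\mathrm{diag}(\theta,1-\theta,0,\dots,0)$ with $\theta\in[1/3,2/3]$. Each response is then a randomized function of $\ell$ independent Bernoulli variables. By Hoeffding's lemma, their score $Z$ satisfies $\E e^{\lambda Z}\le e^{3\ell\lambda^2}$. A response $y$ of probability $p_y$ has score $\E[Z\mid y]$, and Jensen's inequality gives $p_ye^{\lambda\E[Z\mid y]}\le e^{3\ell\lambda^2}$. Optimizing $\lambda$ yields $\E[Z\mid y]^2\le12\ell\log(1/p_y)$.

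By the chain rules for Fisher information and entropy, the seed and record have Fisher information at most $12\ell B$. The van Trees inequality \cite{GL} bounds the Bayes squared error below by the reciprocal of this quantity plus the Fisher information of the prior. The squared-cosine prior on $[1/3,2/3]$ gives $\Risk\ge(12\ell B+36\pi^2)^{-1}$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:match}}\label{pf:main}
In part (a), $B\ge d^3$. Therefore $d\Lambda/B\le1/\ell$ and $\frac13\log B\le\log(2+B/d^2)\le B/d$. The lower bounds in both parts now follow from Theorem~\ref{thm:lower}.

For the upper bounds, we first choose a small constant $\gamma>0$ and then a large $C_0$, both depending only on $r$ and $R$. All the integer parts involving $B$ below are then positive. Projecting an estimate onto $\D_r$ multiplies its squared error by at most four and makes that error at most two. We may thus ignore the truncation at $1$.

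If $M<\max\{3,R\}$, Lemma~\ref{lem:first} with $n=M$ fits the budget and has risk $\lesssim d/N$. Assume from now on that $M\ge\max\{3,R\}$.

\paragraph{Part (a).}
Put $M'=\lfloor M/R\rfloor$, $\Gamma=\lfloor\gamma B/(d\log B)\rfloor$, and
\[
n_t=\min\Big\{M',\ \Gamma^{t-1}\Big\lfloor\frac{\gamma B}{\ell\Lambda}\Big\rfloor\Big\}.
\]
By Lemma~\ref{lem:first}, the first round costs $\lesssim\gamma B+B^{2/3}\log B$ bits, which is at most $B/2$. Its risk is $\lesssim d/(n_1\ell)$. This proves the case $R=1$.

For $r=1$, run Algorithm~\ref{alg} with $\delta_t=\min\{1,2C_*d/(n_t\ell)\}$. Here $C_*$ is at least the constant in Lemma~\ref{lem:null} and at least twice the error constant in Lemma~\ref{lem:first}. Write $\xi_t=\xi(\widehat\psi_t,\psi)$. Then $\E\xi_1\le\delta_1$, and
\[
\E\xi_t\le C_*\Big(1+\frac{\E\xi_{t-1}}{\delta_{t-1}}\Big)\frac d{n_t\ell}.
\]
Since $\xi_t\le1$, induction gives $\E\xi_t\le\delta_t$. The risk is at most $2\delta_R$, which has the required order.

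The expected number of clicks in round $t\ge2$ is at most $2n_t\ell\delta_{t-1}\le4C_*d\Gamma$. Encode each click by a flag bit, its batch index within the round, and its outcome. End the round with a stop bit. Since $n_t\le B^R$, each click costs $\lesssim\log B$ bits. The later rounds have expected length $\lesssim\gamma B+1$, which is at most $B/2$.

\paragraph{Part (b).}
Two rounds suffice. Put $M'=\lfloor M/3\rfloor$ and
\[
n_1=\min\{M',\lfloor\gamma B/d\rfloor\},\qquad
n_2=\min\{M',\lfloor\gamma B\rfloor\},\qquad
n_3=\min\{M',\lfloor dB\rfloor\}.
\]
In the first round, obtain $\widehat X$ from Lemma~\ref{lem:first} on $n_1$ batches. Let $\Pi$ be a rank-$r$ projector whose range contains that of $\widehat X$, and let $\Pi^\perp=I-\Pi$. The matrix $\Pi^\perp\rho\Pi^\perp=\Pi^\perp(\rho-\widehat X)\Pi^\perp$ has rank at most $r$, so
\[
\E\Tr\Pi^\perp\rho\le\sqrt r\,\E\norm{\rho-\widehat X}_\F\lesssim\sqrt{d/(n_1\ell)}.
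\]
With $\delta=\min\{1,\sqrt{d/(n_1\ell)}\}$, we therefore have $\E\Tr\Pi^\perp\rho\lesssim\delta$.

In the second round, use $n_2$ batches to apply Lemma~\ref{lem:first} in dimension $r$ to $\Pi\rho\Pi$. This estimates that block with risk $\lesssim1/(n_2\ell)$. The two uses of Lemma~\ref{lem:first} cost $\lesssim\gamma B+B^{2/5}\log^2B$ bits, which is at most $B/2$.

In the same round, measure $n_3$ further batches with click effects $AF_jA$, where $A=\sqrt\delta\,\Pi+\Pi^\perp$. The mean click probability is $\lesssim\delta$. By \eqref{eq:ls}, least squares gives $\widehat Y$ with $\E\norm{\widehat Y-A\rho A}_\F^2\lesssim d\delta/(n_3\ell)$. Each of the three blocks of $\rho$ other than $\Pi\rho\Pi$ appears in $A\rho A$ multiplied by $\sqrt\delta$ or by $1$. Rescaling estimates them with risk $\lesssim d/(n_3\ell)$. The total risk is
\[
\lesssim\frac1{n_2\ell}+\frac d{n_3\ell}\lesssim\frac dN+\frac1{\ell B}.
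\]
Since $n_3/n_1\le2d^2/\gamma$, the expected number of clicks in these $n_3$ batches is
\[
\lesssim n_3\ell\delta\le n_3\sqrt{d\ell/n_1}\lesssim d^2\sqrt{\ell B/\gamma}\le B^{9/10}/\sqrt\gamma.
\]
Each costs $\lesssim\log B$ bits, so they fit in the remaining budget $B/2$ when $C_0$ is large.

\paragraph{The corollary.}
Here $\Lambda\asymp d/\ell$ and $d\le M$. For $M^{3/(4R)}\le B\le B_\star$, part (a) applies and $\log B\asymp\log M$. It gives $\Risk\asymp(d/N)(B_\star/B)^R$. For $B\ge B_\star$, use monotonicity in $B$ and the lower bound $\Risk\gtrsim d/N$. \qed

\section{Conclusion}
At fixed rank and a fixed number of rounds, Theorem~\ref{thm:main} gives the optimal error for tomography from a record of $B$ bits once $B$ exceeds a polynomial threshold. For pure states, each round gains a factor of order $B/(d\log B)$ until the copy limit is reached. For higher rank, the gain stops after the second round. In both cases, collective measurements within a batch improve the error by at most a constant factor.

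Two questions remain. The first is the sharp rate below our thresholds, where Theorem~\ref{thm:lower} still holds but we do not prove a matching upper bound. The second is the dependence on a rank that grows with $d$, for which joint measurements matter even without a bit constraint \cite{NZ}.

\end{document}
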